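\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bN}{\bar{\mathcal{N}}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}

\title{Minimal Excitation and Measurement Patterns for Networks with Large Comparable Degrees and Small Neighborhood Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
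\maketitle

\begin{abstract}
This paper studies the Excitation and Measurement Patterns (EMP) that make a linear dynamic network with $n$ nodes generically identifiable. Every node needs at least one signal, and further requirements arise at the dources and dinks, whose neighborhoods are contained in those of other nodes. We prove a quantitative converse, for networks with or without cycles. Suppose that the in- and out-degrees of the internal nodes are large and within a fixed factor of the maximum degree. Suppose also that no internal node shares more than a sufficiently small constant fraction of its in-neighbors, or of its out-neighbors, with any other node. Then one signal per node suffices, and such an EMP can be found in expected polynomial time. This follows from a local sufficient condition for identifiability that is sharp up to an absolute constant; our constants are very conservative. The mere absence of dources and dinks gives no such guarantee. For acyclic networks without them and any fixed $0<\varepsilon<1$, it is NP-hard to tell whether $n$ signals suffice or $(2-\varepsilon)n$ are needed.
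\end{abstract}

\section{Introduction}

This work concerns the number of actuators and sensors needed to identify a dynamic network. In the framework of \cite{vdh}, the nodes of a known directed graph carry signals and its edges carry unknown transfer functions. The edges must be recovered from the transfer matrix between the excited and the measured nodes.

When all nodes are excited, or all are measured, generic identifiability is characterized by node-disjoint paths \cite{hgb,csv}. The general case was first treated in \cite{bgh}, where it was shown that each node must be excited or measured. A choice of excited and measured nodes is called an Excitation and Measurement Pattern (EMP), and it is \emph{valid} if it makes the network generically identifiable \cite{mb}. The smallest number $\nu^*$ of signals in a valid EMP thus lies between $n$ and $2n$. The value $n$ is attained by trees \cite{bgh} and by loops with more than three nodes \cite{loops}.

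For Directed Acyclic Graphs (DAG), Mapurunga, Gevers and Bazanella \cite{mgb} found a reason why $\nu^*$ may be larger. A node is a \emph{dource} if it and all its in-neighbors feed a common node, and a \emph{dink} if the dual property holds. Dources must be excited and dinks must be measured. The same authors extended this to all networks, and showed that sources, sinks, dources and dinks are the only nodes on which a signal is individually forced \cite{dd}. This does not tell how many signals can be removed \emph{simultaneously}. The design procedure of \cite{mgb} produces a valid EMP, but with no guarantee of minimality.

Further necessary conditions appear in \cite{cslv}. For DAGs, \cite{acyc} gives sufficient conditions based on node-by-node rank tests and on coverings by trees. Local identifiability can be tested through the rank of a Jacobian matrix \cite{lh}, but it is now known not to imply identifiability \cite{hansson}. To our knowledge, no earlier result guarantees $\nu^*=n$ from bounds on the sizes and overlaps of neighborhoods alone, and the complexity of finding a minimal EMP has not been determined.

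We show that, when the degrees are large and comparable, any need for more than $n$ signals comes from an \emph{approximate} dource or dink. Our contributions are the following, where $\Delta$ is one plus the largest in- or out-degree.

First, we give a sufficient condition for the validity of an EMP. It asks that each node which lacks one of the two signals have $\delta$ suitably placed neighbors, at most $\lambda$ of which are shared with any other node, and that $\lambda\Delta^2\le10^{-6}\delta^3$. The statement becomes false if $10^{-6}$ is replaced by $3$.

Next, we deduce that $\nu^*=n$ if all internal nodes have in- and out-degree at least $\rho\Delta$ and overlaps at most $10^{-10}\rho^6\Delta$, in the sense of Definition~\ref{def:sep}. The network may be sparse or dense, and it may have any number of nodes, parallel paths and cycles. If the overlap bound is multiplied by $\varepsilon^3$, then for all but $\varepsilon n$ of the internal nodes the user may choose freely between excitation and measurement. The constants are not optimized, and they restrict these two results to networks of very large degree.

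Finally, we show that the qualitative converse fails as badly as it can. For DAGs without dources or dinks, it is NP-hard to distinguish $\nu^*=n$ from $\nu^*\ge(2-\varepsilon)n$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time design procedure has a better constant approximation ratio than exciting and measuring every node.

Section~\ref{sec:def} fixes the notations. Section~\ref{sec:anch} introduces anchored EMPs and the algebraic tools. The sufficient condition is proved in Section~\ref{sec:suff} and turned into a design procedure in Section~\ref{sec:design}. Section~\ref{sec:hard} contains the hardness result, and Section~\ref{sec:concl} concludes.

\section{Definitions, Notations and Concepts}\label{sec:def}

We consider networks
\begin{equation}
w(t)=G(z)w(t)+Br(t),\qquad y(t)=Cw(t),
\end{equation}
where the binary matrices $B$ and $C$ select the excited and the measured nodes. The graph has no self-loops and no isolated nodes. The entry $G_{ji}(z)$ is an unknown rational transfer function if $i\to j$ is an edge, and is zero otherwise. The matrix $T(z)=(I-G(z))^{-1}$ is proper and stable, and $M(z)=CT(z)B$ is known. We use the following notations.
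\begin{itemize}
\item $\cW$, $\cE$: the set of the $n$ nodes and the set of edges;
\item $\cB$, $\cC$: the excited nodes and the measured nodes;
\item $\cX=\cW\setminus\cC$, \ $\cY=\cW\setminus\cB$, \ $\cZ=\cB\cap\cC$;
\item $\cN_j^-$, $\cN_j^+$: the in- and out-neighbors of $j$;
\item $\bN_j^\pm=\cN_j^\pm\cup\{j\}$: the closed neighborhoods of $j$;
\item $\Delta$: the largest size of a closed neighborhood.
\end{itemize}
A node $j$ is a \emph{source} if $\cN_j^-=\emptyset$, a \emph{sink} if $\cN_j^+=\emptyset$, and \emph{internal} otherwise. In a DAG, an internal node $j$ is a \emph{dource} if $\bN_j^-\subseteq\bN_l^-$ for some $l\ne j$, and a \emph{dink} if $\bN_j^+\subseteq\bN_l^+$ for some $l\neq j$.

\begin{definition}[\cite{hgb,mb}]
The EMP $(\cB,\cC)$ is \emph{valid} if the following holds for every rational parametrization $G(P,z)$ in which each edge has its own parameters, including a free gain. For all $P$ outside a set of measure zero, $G(P,z)$ is the only network matrix consistent with the graph that produces its input-output matrix $M(z)$. The \emph{cardinality} of the EMP is $|\cB|+|\cC|$. The smallest cardinality of a valid EMP is denoted $\nu^*$, and a valid EMP that attains it is \emph{minimal}.
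\end{definition}

\begin{proposition}[\cite{bgh}]\label{prop:nec}
In a valid EMP the sources are excited, the sinks are measured, and $\cB\cup\cC=\cW$.
\end{proposition}

We only consider EMPs with these properties, so that $\cX,\cY,\cZ$ partition $\cW$. The row of $T$ at a source and the column of $T$ at a sink do not depend on $G$. When checking validity we may therefore regard the sources and sinks as elements of $\cZ$, without counting the extra signals.

It is convenient to work with constant matrices. Let $\Omega$ be the set of complex matrices $G$ consistent with the graph such that $\det(I-G)\ne0$, and let $M(G)=C(I-G)^{-1}B$. A property holds for \emph{generic} $G$ if it holds on a nonempty Zariski-open subset of $\Omega$.

\begin{lemma}\label{lem:const}
Suppose that, for generic $G$, the only $G'\in\Omega$ with $M(G')=M(G)$ is $G$. Then the EMP is valid.
\end{lemma}
\begin{proof}
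There is a nonzero polynomial $\psi$ such that uniqueness holds whenever $\psi(G)\neq0$. Since the gains are free, $\psi(G(P,z))$ is a nonzero rational function of $(P,z)$. For almost all $P$ it is thus a nonzero function of $z$. Any network matrix with the same $M(z)$ then agrees with $G(P,z)$ at all but finitely many $z$.
\end{proof}

To show that an EMP on a DAG is not valid, we shall perturb $G(z)$ by a nonzero solution of a homogeneous linear system. Such a solution can always be scaled to be proper and stable.

\section{Anchored EMPs and their properties}\label{sec:anch}

In this section we define the EMPs covered by our main result, and we reduce their validity to a combinatorial problem.

\begin{definition}\label{def:anch}
A family of \emph{anchors} is a family of node-disjoint paths from $\cB$ to $\cC$, each of which is a single node or a single edge. Let $\cP$ be the set of their first nodes and $\cQ$ the set of their last nodes. \emph{Lists} are sets
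\[
L_x^+\subseteq\cN_x^+\cap\cP\ \ (x\in\cX),\qquad L_y^-\subseteq\cN_y^-\cap\cQ\ \ (y\in\cY).
\]
For positive integers $\delta,\lambda$, the EMP is \emph{$(\delta,\lambda)$-anchored} if there are anchors, and lists with $\delta$ elements each, such that
\begin{equation}\label{eq:overlap}
\begin{aligned}
|L_x^+\cap\bN_l^+|&\le\lambda&&(x\in\cX,\ l\ne x),\\
|L_y^-\cap\bN_l^-|&\le\lambda&&(y\in\cY,\ l\ne y).
\end{aligned}
\end{equation}
\end{definition}

If $\lambda<\delta$, then (\ref{eq:overlap}) excludes unexcited dources and unmeasured dinks. It also implies that the lists $L^+$ of two different nodes share at most $\lambda$ elements, and likewise for the lists $L^-$.

For $G\in\Omega$, let $v_j$ be column $j$ of $CT$ and let $u_i$ be row $i$ of $TB$. From $T=I+TG=I+GT$ we get, for $x\in\cX$ and $y\in\cY$,
\begin{equation}\label{eq:rel}
v_x=\sum_{j\in\cN_x^+}G_{jx}v_j,\qquad u_y=\sum_{i\in\cN_y^-}G_{yi}u_i .
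\end{equation}
As observed in \cite{lh}, $\partial M/\partial G_{ji}=v_ju_i$. We call a pair $(j,i)\in\cW\times\cW$ a \emph{cell}, in row $j$ and column $i$, and we identify the edge $i\to j$ with the cell $(j,i)$. For a set $H$ of cells, define
\[
\Sigma(H)=\spn\{v_ju_i:(j,i)\in H\}.
\]
Thus $\Sigma(\cE)$ is the image of the differential of $M$.

The vectors $v_j$ and $u_i$ depend on the same unknowns. The purpose of the anchors is to remove this coupling. For $x\in\cX$, let $\sigma(x)$ be the last node of the anchor through $x$, or $x$ itself if there is no such anchor. For $y\in\cY$, let $\pi(y)$ be the first node of the anchor through $y$, or $y$ itself if there is none. Both maps are injective, $\sigma(\cX)$ is disjoint from $\cP$, and $\pi(\cY)$ is disjoint from $\cQ$.

The \emph{decoupled model} is defined as follows. The $v_j$ with $j\notin\sigma(\cX)$ form a fixed basis, and so do the $u_i$ with $i\notin\pi(\cY)$. The other vectors are
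\begin{align}
v_{\sigma(x)}&=\mathbf 1_{\cP}(x)\,v_x+\sum_{j\in L_x^+}a_{jx}v_j,\label{eq:modv}\\
u_{\pi(y)}&=\mathbf 1_{\cQ}(y)\,u_y+\sum_{i\in L_y^-}b_{yi}u_i,\label{eq:modu}
\end{align}
where $\mathbf 1$ denotes an indicator function and the $a_{jx}$, $b_{yi}$ are independent parameters. Only basis vectors occur on the right. We write $\rk(H)$ for the generic dimension of $\Sigma(H)$ in this model. For $J\subseteq\cW$, we write $\rk_v(J)$ for the generic rank of $(v_j)_{j\in J}$ in this model.

\begin{lemma}\label{lem:dec}
For generic $G\in\Omega$, we have $\dim\Sigma(H)\ge\rk(H)$, and $(v_j)_{j\in J}$ has rank at least $\rk_v(J)$.
\end{lemma}
\begin{proof}
Give the value $1$ to the edges that are anchors. Put $G_{jx}=\pm a_{jx}$ for $j\in L_x^+$ and $G_{yi}=\pm b_{yi}$ for $i\in L_y^-$, with a minus sign exactly when $x$, respectively $y$, lies on an anchor. Set all other entries to zero.

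An $a$-edge goes from $\cX$ to $\cP\subseteq\cB$, and a $b$-edge goes from $\cQ\subseteq\cC$ to $\cY$. An anchor edge neither ends in $\cP$ nor starts in $\cQ$. Hence no edge receives two values, no $b$-edge leaves $\cX$, and no $a$-edge enters $\cY$. For $a=b=0$ we have $G^2=0$, so $G\in\Omega$ for generic $a,b$.

The relations (\ref{eq:rel}) now become (\ref{eq:modv})--(\ref{eq:modu}). The $|\cC|$ vectors $v_j$, $j\notin\sigma(\cX)$, therefore span the column space of $CT$, which has dimension $|\cC|$. So they form a basis, and the same argument applies to the $u_i$. The ranks of the model are thus attained at a point of $\Omega$, and generic ranks are at least as large.
\end{proof}

When the anchors form a perfect matching from $\cX$ to $\cY$, this lemma is close to the factorization of $M^{-1}$ in \cite[Lemma~1]{hansson}.

We call the nodes $i=\pi(y)$ \emph{senders} and write $\Gamma_i=L_y^-$. No element of $\Gamma_i$ is a sender. A cell of $H$ in the column of a sender is \emph{pending}. If $H$ has no pending cell, all the $u_i$ involved are basis vectors, and so
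\begin{equation}\label{eq:sum}
\rk(H)=\sum_k\rk_v\bigl(\{j:(j,k)\in H\}\bigr).
\end{equation}

To remove pending cells we use the shifting operation of extremal set theory \cite{ekr}; see \cite{knn} for the related use of algebraic shifting in bipartite rigidity. For a sender $i$ and $k\in\Gamma_i$, the \emph{shift from $i$ to $k$} replaces $(j,i)\in H$ by $(j,k)$, in every row $j$ such that $(j,k)\notin H$. It preserves the number of cells.

\begin{lemma}\label{lem:shift}
If $H'$ is obtained from $H$ by a shift, then $\rk(H)\ge\rk(H')$.
\end{lemma}
\begin{proof}
Let the shift be from $i=\pi(y)$ to $k$, and fix $a,b$ at which $\rk(H')$ is attained. Adding $\tau\ne0$ to $b_{yk}$ replaces $u_i$ by $u_i+\tau u_k$ and changes no other vector. As a generator of $\Sigma(H)$, the product $v_j(u_i+\tau u_k)$ can be replaced by $v_ju_i$ if $(j,k)\in H$, and by $v_j(u_k+u_i/\tau)$ otherwise. As $\tau\to\infty$, the resulting generators tend to the products indexed by $H'$. For large $\tau$ their rank is therefore at least $\rk(H')$.
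\end{proof}

To illustrate, take the DAG with edges $1\to3$, $2\to3$, $1\to4$, $3\to4$, $4\to5$, and let $\cX=\{4\}$, $\cY=\{3\}$. The single nodes $1,2,5$ are anchors, and the model is $v_4=a_{54}v_5$, $u_3=b_{31}u_1+b_{32}u_2$. The only pending cell of $\cE$ is $(4,3)$. The shift from $3$ to $1$ does not move it, because $(4,1)$ is occupied. The shift from $3$ to $2$ does, and (\ref{eq:sum}) then gives $\rk(\cE)=5$. If the edge $2\to4$ were added, node $3$ would be a dource and the cell could not move at all.

A Jacobian of full rank gives only local identifiability. The next lemma shows that slightly more rank information gives validity. It recovers the unknowns from a tangent space, an idea familiar from tensor identifiability \cite{co}. Let
\[
F=\cE\cup\{(l,l):l\in\cW\},\qquad F_q=F\cup(\cW\times\{q\}).
\]
Column $i$ of $F$ is $\bN_i^+$, and row $j$ of $F$ is $\bN_j^-$.

\begin{lemma}\label{lem:global}
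Consider a $(\delta,\lambda)$-anchored EMP with $\lambda<\delta$ and $\cQ\neq\emptyset$. Suppose that, for generic $G$:\\
(1) for all $l,l'\in\cC$, the vectors $v_j$ with $j\in\bN_l^+\cup\bN_{l'}^+$ are linearly independent;\\
(2) for all $q\in\cQ$,
\[
\dim\Sigma(F_q)\ge|\cE|+|\cZ|+|\cC|-|\bN_q^+|.
\]
Then the EMP is valid.
\end{lemma}
\begin{proof}
Each $q\in\cQ$ is reached from $\cB$, so $u_q\ne0$ generically. Let $\Omega_0$ be a nonempty Zariski-open set on which this, (1) and (2) hold, and let $G\in\Omega_0$. By (\ref{eq:rel}), $v_lu_l\in\Sigma(\cE)$ for $l\notin\cZ$. Hence
\begin{equation}\label{eq:F}
\Sigma(F)=\Sigma(\cE)+\spn\{v_lu_l:l\in\cZ\}.
\end{equation}
Put $V_q=\spn\{v_j:j\in\bN_q^+\}$. The space $\Sigma(F_q)$ is the sum of $\Sigma(F)$ and $\mathbb C^{|\cC|}u_q$. The intersection of these two spaces contains $V_qu_q$, which has dimension $|\bN_q^+|$ by (1). Since $\dim\Sigma(\cE)\le|\cE|$, condition (2) forces
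\begin{equation}\label{eq:Vq}
\dim\Sigma(\cE)=|\cE|,\qquad V_q=\{v:vu_q\in\Sigma(F)\}.
\end{equation}

Let $y\in\cY$ and fix $q_0\in L_y^-$. By (1), $V_{q_0}\cap V_q$ is spanned by those basis vectors $v_j$ of $V_{q_0}$ for which $j\in\bN_q^+$. A node $j$ lies in $\bN_q^+$ for all $q\in L_y^-$ if and only if $L_y^-\subseteq\bN_j^-$. By (\ref{eq:overlap}) this means $j=y$. Therefore
\begin{equation}\label{eq:line}
\bigcap_{q\in L_y^-}V_q=\spn\{v_y\}.
\end{equation}

By (\ref{eq:Vq}), the Zariski closure $\mathcal M$ of $M(\Omega)$ is an irreducible variety of dimension $|\cE|$. Its singular locus and the closure of $M(\Omega\setminus\Omega_0)$ have smaller dimension. For generic $G$, the point $M(G)$ lies in neither. Take such a $G$, let $M(G')=M(G)$, and mark the objects attached to $G'$ by a prime.

Both matrices lie in $\Omega_0$, so $\Sigma(\cE)$ and $\Sigma'(\cE)$ both equal the tangent space of $\mathcal M$ at $M(G)$. The $v_j$ with $j\in\cB$ are the columns of $M$, and the $u_i$ with $i\in\cC$ are its rows, so they are the same for $G$ and $G'$. Now (\ref{eq:F}) gives $\Sigma'(F)=\Sigma(F)$, (\ref{eq:Vq}) gives $V_q'=V_q$, and (\ref{eq:line}) shows that $v_j'=c_jv_j$ for all $j$, with scalars $c_j$ equal to $1$ on $\cB$.

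For $y\in\cY$, column $y$ of the identity $CT(I-G)=CT'(I-G')$ shows that $(1-c_y)v_y$ is a combination of the $v_j$, $j\in\cN_y^+$. By (1), $c_y=1$. Thus $CT=CT'$ and $CT(G-G')=0$. Then $CT(G-G')TB=0$, so $G-G'$ is in the kernel of the differential of $M$. This kernel is zero by (\ref{eq:Vq}), and Lemma~\ref{lem:const} applies.
\end{proof}

\section{Sufficient conditions for the identification of a network}\label{sec:suff}

We can now state our main result. It holds for networks with or without cycles.

\begin{theorem}\label{th:main}
Every $(\delta,\lambda)$-anchored EMP with
\begin{equation}\label{eq:main}
\lambda\Delta^2\le10^{-6}\,\delta^3
\end{equation}
is valid.
\end{theorem}

If $\cZ=\cW$, then $T$ is known and there is nothing to prove. Otherwise a list exists, so $\cQ\ne\emptyset$ and $\delta\le\Delta$. Until the end of the proof we assume this and (\ref{eq:main}), and we write
\[
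\kappa=\Delta/\delta\ge1,\qquad K=24\kappa,\qquad \eta=\lambda\Delta^2/\delta^3\le10^{-6}.
\]
We shall often use
\[
1/\delta\le\lambda/\delta\le\kappa\lambda/\delta\le\kappa^2\lambda/\delta=\kappa\Delta\lambda/\delta^2=\eta .
\]

The plan is to shift all pending cells away and then apply (\ref{eq:sum}). The first lemma bounds the terms of that sum. We say that $x\in\cX$ is \emph{heavy} for $J\subseteq\cW$ if $|L_x^+\cap J|>3\delta/4$.

\begin{lemma}\label{lem:hall}
If $|J|\le49\kappa\Delta$, then $|J|-\rk_v(J)$ is at most the number of nodes that are heavy for $J$.
\end{lemma}
\begin{proof}
Let $A$ be the set of nodes $x\in\cX$ that are not heavy and satisfy $\sigma(x)\in J$. Take $m\ge1$ of the sets $L_x^+\setminus J$, $x\in A$, and let $N\ge m\delta/4$ be the sum of their sizes. Any two of them share at most $\lambda$ elements. By the Cauchy--Schwarz inequality, as in Corr\'adi's lemma \cite{jukna}, their union has size at least
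\[
\frac{N^2}{N+m^2\lambda}\ge\frac{m}{4/\delta+16m\lambda/\delta^2}\ge\frac{m}{788\,\eta}\ge m,
\]
where we used $m\le|J|$. By Hall's theorem there are distinct representatives $j(x)\in L_x^+\setminus J$, $x\in A$.

Consider the square matrix of the coordinates of the $v_{\sigma(x)}$ on the basis vectors $v_{j(x')}$, for $x,x'\in A$. Its diagonal entries are parameters that occur nowhere else in it, so its determinant is a nonzero polynomial. Hence the $v_{\sigma(x)}$, $x\in A$, and the basis vectors indexed by $J$ are together independent. The remaining elements of $J$ have the form $\sigma(x)$ with $x$ heavy.
\end{proof}

The shifts will be chosen with the Lov\'asz Local Lemma \cite[Ch.~5]{as}, in the following form. Consider finitely many independent random variables, and finitely many events $A$, each determined by a specified nonempty set of the variables. Suppose that there are numbers $\xi_A\in[0,1)$ with $\Pr(A)\le\xi_A\prod(1-\xi_{A'})$, where the product is over the other events that share a variable with $A$. Then some outcome avoids all the events.

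We define the \emph{weight} of an event with $m$ variables as $\omega(A)=2^m\Pr(A)$.

\begin{lemma}\label{lem:lll}
Let some \emph{forbidden} events and some \emph{families} of events be given. Suppose that each family has a \emph{quota} $h>0$ and total weight at most $h/12$. Each forbidden event $A$ charges $\omega(A)$ to each of its variables, and each member $A$ of a family charges $\omega(A)/h^2$ to each of its variables. If no variable has total charge above $1/2$, then there is an outcome such that:\\
(1) no forbidden event occurs;\\
(2) in each family, at most $h$ members with pairwise disjoint sets of variables occur.
\end{lemma}
\begin{proof}
For each family put $m=\lfloor h\rfloor$, and forbid all intersections of $m+1$ members with disjoint sets of variables. The weight of such an intersection is the product of the weights. Let $\mu$ be the total weight of the members that involve a given variable. The intersections that involve this variable have total weight at most
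\[
\mu\frac{(m+1)^m}{12^m\,m!}\le\mu\Bigl(\frac{\mathrm e}{12}\Bigr)^m\le\frac{\mu}{4^m}\le\frac{\mu}{(m+1)^2}\le\frac{\mu}{h^2}.
\]
So the forbidden events, old and new, that involve any one variable have total weight at most $1/2$. The product of $1-\omega(A')$ over these events is thus at least $1/2$, and the Local Lemma applies with $\xi_A=\omega(A)$.
\end{proof}

Fix $q\in\cQ$. Let $H_0$ be $F_q$ without the $|\cY|$ cells $(y,\pi(y))$, $y\in\cY$. These cells belong to $F$, and none of them is in column $q$. Put $s_t=2^{-t}\Delta$.

\begin{lemma}\label{lem:rounds}
All pending cells of $H_0$ can be removed by shifts performed in rounds $t=0,1,\dots$, in such a way that in round $t$ each shift moves at most $s_t$ cells and each column receives at most $K$ shifts.
\end{lemma}
\begin{proof}
We maintain two properties of the current set $H$ at the start of round $t$.
\begin{itemize}
\item[(I)] Each row and each column has at most $s_t$ pending cells.
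\item[(II)] For each pending cell $(j,i)$, the number of $k\in\Gamma_i$ with $(j,k)\in H$ is at most $\lambda+1+\sum_{t'<t}s_{t'}/(250\kappa)$.
\end{itemize}
Property (I) is clear for $t=0$. A pending cell $(j,\pi(y))$ of $H_0$ has $j\ne y$, and row $j$ is contained in $\bN_j^-\cup\{q\}$. So (II) for $t=0$ follows from (\ref{eq:overlap}). For every $t$, the bound in (II) is at most $\lambda+1+\delta/125\le\delta/120$.

If $s_t<1$, we are done by (I). Assume that $s=s_t\ge1$. Each sender $i$ picks $k(i)\in\Gamma_i$, uniformly and independently; these picks are our random variables. A pending cell $(j,i)$ is \emph{blocked} if $(j,k(i))\in H$, which has probability at most $1/120$. For $i\ne i'$ we have
\[
\Pr(k(i)\in\Gamma_{i'})\le\lambda/\delta,\qquad\Pr(k(i)=k(i'))\le\lambda/\delta^2 .
\]

We forbid two kinds of events.
\begin{itemize}
\item More than $s/4$ cells of column $i$ are blocked. By Markov's inequality this has probability at most $1/30$, so it charges at most $1/15$.
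\item We have $k(i)=k(i')$, for two senders whose columns have pending cells in more than $s/(4K)$ common rows. By (I), for a given $i$ there are at most $s^2\cdot4K/s=4Ks$ such $i'$. The total charge to $k(i)$ is at most $16Ks\lambda/\delta^2\le384\eta$.
\end{itemize}
We also use four kinds of families.
\begin{itemize}
\item[(a)] For each node $k$: the events $k(i)=k$, for the at most $\Delta$ senders with $k\in\Gamma_i$.
\item[(b)] For each row $j$: the events that $(j,i)$ is blocked, for the pending cells $(j,i)$.
\item[(c)] For each row $j$: the events $k(i)=k(i')$, for the unordered pairs of pending cells $(j,i)$, $(j,i')$.
\item[(d)] For each pending cell $(j,i')$: the events $k(i)\in\Gamma_{i'}$, for the other pending cells $(j,i)$ of row $j$.
\end{itemize}

\begin{table*}[!t]
\centering
\caption{The families used in one round. All entries except the quotas are upper bounds.}
\label{tab:fam}
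\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Kind & Quota $h$ & Weight of a member & Members per family & Total weight$/h$ & Members per variable & Charge per variable\\
\hline
(a) & $K$ & $2/\delta$ & $\Delta$ & $1/12$ & $\delta$ & $2/K^2\le1/288$\\
(b) & $s/4$ & $1/60$ & $s$ & $1/15$ & $s$ & $4/(15s)\le4/15$\\
(c) & $s/(4K)$ & $4\lambda/\delta^2$ & $s^2/2$ & $192\eta$ & $s^2$ & $36864\,\eta/\delta\le\eta$\\
(d) & $s/(250\kappa)$ & $2\lambda/\delta$ & $s$ & $500\eta$ & $s^2$ & $125000\,\eta\le1/8$\\
\hline
\end{tabular}
\end{table*}

Table~\ref{tab:fam} gives the quotas and the resulting bounds. The members per variable are counted over all families of one kind, using (I). Each family has total weight at most $h/12$, and the total charge to a variable is at most
\[
\tfrac1{15}+384\eta+\tfrac1{288}+\tfrac4{15}+\eta+\tfrac18<\tfrac12 .
\]
Take the outcome given by Lemma~\ref{lem:lll}, and perform the shifts from $i$ to $k(i)$ in any order. By (a), each column receives at most $K$ shifts. By (I), each shift moves at most $s$ cells.

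A cell remains pending only if it was blocked, or if it \emph{collides}, meaning that another pending cell of its row has the same pick. In a column, at most $s/4$ cells are blocked and at most $K\cdot s/(4K)$ collide, because no forbidden event occurs. In a row, at most $s/4$ cells are blocked, by (b). By (c), at most $s/(4K)$ nodes are picked by two or more cells of that row, and each of them is picked at most $K$ times. So every row and every column keeps at most $s/2$ pending cells, which is (I) for $t+1$. By (d), the count in (II) grows by at most $s/(250\kappa)$, which gives (II) for $t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:dec}, it suffices to verify the two conditions of Lemma~\ref{lem:global} in the decoupled model. For $l,l'\in\cC$, the set $\bN_l^+\cup\bN_{l'}^+$ has at most $2\Delta$ elements and meets each $L_x^+$ in at most $2\lambda$ nodes. No node is heavy for it, so Lemma~\ref{lem:hall} gives condition (1).

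For condition (2), fix $q\in\cQ$ and apply Lemma~\ref{lem:rounds}. Column $q$ is full throughout and contributes $|\cC|$ to (\ref{eq:sum}). For a node $k\ne q$ that is not a sender, let $J_k$ be the set of rows finally occupied in column $k$. Then
\[
|J_k|\le\Delta+K\sum_ts_t\le49\kappa\Delta .
\]
Since no cell moves into or out of column $q$,
\[
\sum_k|J_k|=|\cE|+n-|\cY|-|\bN_q^+| .
\]

We claim that each $x\in\cX$ is heavy for at most one $J_k$. Consider the cells of column $k$ that lie in the rows $L_x^+$ and did not start in column $x$. By (\ref{eq:overlap}), at most $\lambda$ of them were there initially, and a shift in round $t$ brings at most $\min(\lambda,s_t)\le\lambda^{2/3}s_t^{1/3}$ more. Since $\sum_t2^{-t/3}<5$, their number is at most
\[
\lambda+5K\lambda^{2/3}\Delta^{1/3}=\lambda+120\,\eta^{2/3}\delta<\delta/4 .
\]
So if $x$ is heavy for $J_k$, more than half of the $\delta$ cells $(j,x)$, $j\in L_x^+$, have ended in column $k$. This proves the claim.

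Lemmas~\ref{lem:shift} and~\ref{lem:hall} and equation (\ref{eq:sum}) now give
\begin{align*}
\rk(F_q)\ge\rk(H_0)&\ge|\cC|+\sum_k|J_k|-|\cX|\\
&=|\cE|+|\cZ|+|\cC|-|\bN_q^+| ,
\end{align*}
which is condition (2).
\end{proof}

The next result shows that (\ref{eq:main}) is sharp up to its constant, even for DAGs and for arbitrarily large ratios $\Delta/\delta$.

\begin{proposition}\label{prop:sharp}
Let $p$ be an odd prime and $m\ge2$. Put $\delta=p^m$ and $\lambda=2p^{m-1}$. There is a DAG with $\Delta=\lfloor\sqrt p\,\delta\rfloor+2$, and hence $\lambda\Delta^2<3\delta^3$, which has a $(\delta,\lambda)$-anchored EMP that is not valid.
\end{proposition}
\begin{proof}
Let $D=\Delta-1$, so that $\sqrt p\,\delta<D\le p^{m+1}$. Choose $D$ polynomials in $m$ variables over $\mathbb F_p$, of degree at most $2$ and with zero constant term. Adding all constants gives a set $\Phi$ of $pD$ polynomials. Their graphs are subsets of $\mathbb F_p^{m+1}$ of size $\delta$, and each point lies on exactly $D$ of them. By the Schwartz--Zippel lemma, two graphs share at most $\lambda$ points.

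The DAG has four layers. Layers 1 and 4 are copies of $\mathbb F_p^{m+1}$, and layers 2 and 3 are copies of $\Phi$. The edges from layer 1 to layer 2, and from layer 3 to layer 4, are the incidences between points and graphs. The edges from layer 2 to layer 3 form any $D$-regular bipartite graph. Let $\cY$ be layer 2 and $\cX$ be layer 3. With the sources and sinks as single-node anchors, this EMP is $(\delta,\lambda)$-anchored.

The $pD^2$ middle edges affect only the block of $M$ from layer 1 to layer 4, and they do so linearly. This block has $p^2\delta^2<pD^2$ entries. So, for every $G$, some nonzero perturbation of the middle edges leaves $M$ unchanged.
\end{proof}

\section{Constructing a minimal EMP}\label{sec:design}

An anchor that is an edge needs only one signal at each end. Theorem~\ref{th:main} can therefore yield EMPs of cardinality $n$. We now show how to find the anchors from the graph alone.

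\begin{definition}\label{def:sep}
Let $d,\lambda$ be positive integers. A node $j$ is \emph{$(d,\lambda)$-separated} if $|\cN_j^-|\ge d$, $|\cN_j^+|\ge d$ and, for all $l\ne j$,
\[
|\cN_j^-\cap\bN_l^-|\le\lambda,\qquad|\cN_j^+\cap\bN_l^+|\le\lambda .
\]
\end{definition}

\begin{theorem}\label{th:design}
Consider any network, and let $0<\varepsilon\le1$ and
\begin{equation}\label{eq:design}
\lambda\Delta^5\le10^{-10}\varepsilon^3d^6 .
\end{equation}
In expected polynomial time, one can select at most $\varepsilon n$ of the $(d,\lambda)$-separated nodes and prescribe one signal for each of them, so that every EMP with the following properties is valid:\\
(1) the sources are excited and the sinks are measured;\\
(2) the internal nodes that are not separated are both excited and measured;\\
(3) the selected nodes have their prescribed signals;\\
(4) each remaining node is excited or measured.\\
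In particular $\nu^*\le n+n_0$, where $n_0$ is the number of internal nodes that are not $(d,\lambda)$-separated.
\end{theorem}

Put $\alpha=\varepsilon d/(8\Delta)$ and $\delta_0=\alpha d/2$.

\medskip
\noindent\textbf{Procedure for the construction of the EMP.}

1) Label each node independently ``first'' with probability $\alpha$, ``last'' with probability $\alpha$, and leave it unlabeled otherwise.

2) Call a node \emph{bad} if more than $2\alpha\Delta$ of its in-neighbors, or of its out-neighbors, carry the same one of the two labels. Also call it bad if it is separated and has fewer than $\delta_0$ out-neighbors labeled first, or fewer than $\delta_0$ in-neighbors labeled last. While a bad node exists, take one and redraw the labels of its neighbors.

3) Match each separated node labeled first to an unlabeled out-neighbor, and each separated node labeled last to an unlabeled in-neighbor, using no node twice.

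4) Select the separated nodes that lie on the matching edges. Prescribe excitation at the tails and measurement at the heads.

\begin{proof}[Proof of Theorem~\ref{th:design}]
If no node is separated, then (1) and (2) make $T$ known. Otherwise $\delta_0\le d\le\Delta$, and (\ref{eq:design}) gives
\begin{equation}\label{eq:d0}
\delta_0^3=\frac{\varepsilon^3d^6}{4096\,\Delta^3}\ge10^6\lambda\Delta^2 .
\end{equation}
In particular $\delta_0\ge10^6$ and $\Delta^2\le\delta_0^3$.

By Chernoff's bounds, a given node is bad after step 1 with probability at most $\beta=6\exp(-\delta_0/4)$. This event shares a label with fewer than $4\Delta^2$ others, and $4\mathrm e\beta\Delta^2\le1$. So the hypothesis of the Local Lemma holds with $\xi_A=1/(4\Delta^2)$. By the theorem of Moser and Tardos \cite{mt}, the expected number of redrawings in step 2 is at most $\sum_A\xi_A/(1-\xi_A)\le n$.

In step 3, each node to be matched has at least $d-4\alpha\Delta\ge d/2$ possible partners. Each unlabeled node is a possible partner of at most $4\alpha\Delta\le d/2$ nodes. The matching thus exists by Hall's theorem, and it can be computed in polynomial time.

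Let $N$ be the number of labeled separated nodes. Count the outgoing edges of those labeled first and the incoming edges of those labeled last. This gives $Nd\le4\alpha\Delta n$, so at most $2N\le\varepsilon n$ nodes are selected.

Now take an EMP satisfying (1)--(4). All nodes that are not separated may be regarded as elements of $\cZ$. Take as anchors the matching edges and, as single nodes, the labeled nodes that are not separated. Then $\cP$ contains all nodes labeled first and $\cQ$ contains all nodes labeled last. Each node of $\cX\cup\cY$ is separated and not bad. The EMP is therefore $(\lceil\delta_0\rceil,\lambda)$-anchored, and it is valid by (\ref{eq:d0}) and Theorem~\ref{th:main}.
\end{proof}

Together with Proposition~\ref{prop:nec}, this gives the converse announced in the Introduction.

\begin{corollary}\label{cor:n}
Let $0<\rho,\varepsilon\le1$. Suppose that every internal node is $(d,\lambda)$-separated, with $d\ge\rho\Delta$ and $\lambda\le10^{-10}\varepsilon^3\rho^6\Delta$. Then $\nu^*=n$. Moreover, the signals at the sources, the sinks and at most $\varepsilon n$ other nodes can be fixed so that every assignment of one signal to each remaining node gives a minimal EMP.
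\end{corollary}

\noindent\textbf{Comments}
\begin{itemize}
\item The corollary assumes no relation between $\Delta$ and $n$. It covers networks of bounded degree with arbitrarily many nodes, as well as networks with a number of edges of order $n^2$. Sources and sinks are subject only to the bound $\Delta$.
\item The overlaps cannot be allowed to reach half the degree. In the Paley tournament on $n$ nodes, every node is $(\frac{n-1}2,\frac{n+1}4)$-separated. A valid EMP needs $|\cB||\cC|\ge|\cE|$ \cite{lh}, so that $\nu^*\ge\sqrt{2n(n-1)}$.
\item We do not claim that the exponents in (\ref{eq:design}) are optimal.
\end{itemize}

\section{The complexity of EMP design for a DAG}\label{sec:hard}

One might hope that the absence of dources and dinks is enough to keep $\nu^*$ close to $n$, or at least to make a good EMP easy to find. We show that it is enough for neither, the latter unless $\mathrm P=\mathrm{NP}$.

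A set of vertices of a hypergraph is \emph{independent} if it contains no hyperedge. We use the following result of Holmerin \cite{holmerin}; see also \cite{saket}. For every fixed $\gamma>0$, given a hypergraph whose hyperedges have four vertices, it is NP-hard to distinguish two cases:
\begin{itemize}
\item the vertices can be split into two independent sets;
\item every independent set contains less than a fraction $\gamma$ of the vertices.
\end{itemize}

\begin{theorem}\label{th:hard}
For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish $\nu^*=n$ from $\nu^*\ge(2-\varepsilon)n$. This holds even for DAGs with no dource, no dink and no path of more than two edges.
\end{theorem}
\begin{proof}
Given a hypergraph with vertex set $V$, we first build a DAG $\mathcal D$ whose set of internal nodes is $V$. For each $i\in V$, create a source $f_i$, a sink $g_i$ and the edges $f_i\to i\to g_i$. For each hyperedge $e$, create four sources $f_e,f_{e1},f_{e2},f_{e3}$, with edges to all $i\in e$, and four sinks $g_e,g_{e1},g_{e2},g_{e3}$, with edges from all $i\in e$. Finally, join every source to every sink, except for the \emph{open} pairs
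\[
(f_i,g_i),\ \ (f_i,g_{ek}),\ \ (f_{ek},g_i),\ \ (f_e,g_{ek}),\ \ (f_{ek},g_e),
\]
where $k=1,2,3$, and $i\in e$ in the second and third pairs.

Each out-neighbor of $i\in V$ forms an open pair with an in-neighbor of $i$, and conversely. So $\mathcal D$ has no dource and no dink. For a source $f$ and a sink $g$ we have $T_{if}=G_{if}$, $T_{gi}=G_{gi}$ and
\begin{equation}\label{eq:two}
T_{gf}=G_{gf}+\sum_{i\in V}G_{gi}G_{if},
\end{equation}
with $G_{gf}=0$ if the pair is open.

We claim that an EMP on $\mathcal D$ with the properties of Proposition~\ref{prop:nec} is valid if and only if $\cX\cap V$ and $\cY\cap V$ are independent.

Suppose that $e\subseteq\cX$. The four edges from $f_e$ to $e$ then affect $M$ only through (\ref{eq:two}). Some nonzero perturbation of them preserves the three entries at the open pairs $(f_e,g_{ek})$. Its effect at any other sink $g$ can be cancelled by changing the edge $f_e\to g$. So the EMP is not valid. The case $e\subseteq\cY$ is symmetric.

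Suppose that both sets are independent, and let $G$ be generic. One of the edges $f_i\to i$ and $i\to g_i$ is an entry of $M$, and so is their product. Hence both are determined. The pairs $(f_i,g_{ek})$ and $(f_{ek},g_i)$ then determine the edges $i\to g_{ek}$ and $f_{ek}\to i$. Since $e$ contains a measured node, at most three edges from $f_e$ to $e$ remain unknown. The pairs $(f_e,g_{ek})$ give three linear equations for them, with known generic coefficients, so they are determined. The edges from $e$ to $g_e$ are found symmetrically, and (\ref{eq:two}) gives the edges from the sources to the sinks. With Lemma~\ref{lem:const}, this proves the claim.

It remains to make the sources and sinks a negligible part of the network. Let $m$ be their number in $\mathcal D$ and let $R=\lceil2m/\varepsilon\rceil$. Take $R$ copies of the set of sources, indexed by $a$, and $R$ copies of the set of sinks, indexed by $b$. For each pair $(a,b)$, take a new copy of $V$, and connect it, the sources with index $a$ and the sinks with index $b$ as in $\mathcal D$.

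The resulting DAG has $n=R^2|V|+Rm$ nodes, of which at most $\varepsilon n/2$ are sources or sinks. It has no dource and no dink. It consists of $R^2$ edge-disjoint copies of $\mathcal D$, and all paths between two given distinct nodes lie in a single copy. Hence an EMP is valid if and only if it is valid on each copy.

If $V$ splits into two independent sets, we excite one and measure the other in each copy, which gives $\nu^*=n$. If every independent set has fewer than $\varepsilon|V|/4$ vertices, a valid EMP puts two signals on more than $(1-\varepsilon/2)|V|$ internal nodes of each copy. Then
\[
\nu^*\ge n+(1-\varepsilon/2)^2n\ge(2-\varepsilon)n .
\]
The construction takes polynomial time, and the theorem follows with $\gamma=\varepsilon/4$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Dources and dinks were introduced in \cite{mgb} as obstacles to the removal of individual signals. We have shown that, in networks with large comparable degrees, a sufficiently strong quantitative absence of these obstacles allows identification with one signal per node, and we have given a procedure that finds such an EMP. For general DAGs, even without dources and dinks, the trivial approximation ratio $2$ is the best constant achievable in polynomial time, unless $\mathrm P=\mathrm{NP}$. Our validity condition is sufficient but not necessary. The best constant in (\ref{eq:main}) lies between $10^{-6}$ and $3$, and we have not determined it. A value near the upper end would make the condition applicable to networks of moderate degree.

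\end{document}
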